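# Generic Existence of the Stiff Limit for Quadrotor Load Transportation by Elastic Cables That Go Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for quadrotors carrying a rigid body are usually designed for inextensible cables. Singular perturbation theory supports this practice only while every cable stays taut. We study massless spring–damper cables that can go slack and snap tight, with stiffness of order $\epsilon^{-2}$ and damping of order $\epsilon^{-1}$. Fix any number of vehicles, an admissible initial state, a finite horizon, and a sampled-data controller that depends continuously on its samples. For almost every piecewise smooth disturbance on the quadrotors, in the sense of prevalence, we prove that the motion converges as $\epsilon\to0$ to the unique solution of a hybrid model with inextensible cables. The convergence passes through impacts involving several cables and through accumulations of infinitely many impacts. For smooth bounded continuous-time feedback, the same holds for almost every smooth variation of the rest lengths. The impact law comes from a boundary layer system and is never perfectly plastic. Finally, a smooth feedback that tracks exponentially on the inextensible model, with tensions bounded away from zero, tracks up to $O(\epsilon)$ on the elastic model. The initial error and elastic energy must be small, but their allowed size is independent of $\epsilon$.

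## I. Introduction

Cables let a group of aerial robots share a payload and control its position and attitude. The standard models and geometric controllers for this task treat the cables as inextensible [1], [2]. Kotaru, Wu and Sreenath [3] justified this for one quadrotor by viewing a stiff spring–damper as a singular perturbation. Goodman and Colombo [4] did so for two quadrotors with a rod, and Goodman, Cely, Beckers and Colombo [5] for four quadrotors with a rigid body.

These reductions start from elongations of order $\epsilon^2$ and elongation rates of order $\epsilon$, and they do not cover slack cables (see [4, Remark 2]). Yet one reason given in [5] for using elastic cables is to soften impulsive forces, which arise when a slack cable snaps tight. Hybrid models for this regime postulate a perfectly plastic collision [1], [6]. This leaves a basic question: once cables can go slack, does the elastic system have a stiff limit, and what is it?

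The same question arises for compliant contacts in nonsmooth mechanics. For one smooth constraint, the scaling of [5] leads to Newton's restitution law [7], [8]. For several constraints, there are subsequence results without damping [9] and an analysis of overdamped free motion in a planar corner [10]. A single multiple impact can be resolved by an inner problem [11], [12]. Convergence of a whole motion faces three further difficulties:

- The rigid problem can have several solutions even for smooth forces, although Ballard proved uniqueness for analytic data [13], [14].
- Its solutions can depend discontinuously on the data [13], [15].
- Impacts accumulate in finite time, and the outcome of a later impact is sensitive to any gap of order $\epsilon$ that the accumulation leaves behind.

Multiple impacts cannot be dismissed as exceptional, because a snapping cable also shocks the cables that already carry the load. To our knowledge, no earlier theorem gives convergence of the spring–damper model through such impacts and their accumulations.

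**Contribution:** We keep the scaling of [5], with massless cables attached at the centers of the quadrotors, and we let the cables pull but not push.

(i) We derive a hybrid reduced model, whose impact law is never plastic (Lemma 1).

(ii) Under a nondegeneracy condition, which holds for analytic data, the elastic motion converges to this model as long as cables snap one at a time and the others are then slack or under positive tension (Theorem 1). The main estimate, Lemma 3, shows that a small bouncing motion of any number of loaded cables dies down to gaps of order $\epsilon^2$.

(iii) Our main result, Theorem 2, removes these hypotheses for almost all data on a finite horizon. It covers sampled-data controllers under almost every disturbance, and smooth bounded feedback under almost every variation of the rest lengths.

(iv) Exponential tracking with uniformly positive tensions transfers to the elastic system, up to an error $O(\epsilon)$, from small initial errors and elastic energies whose size is independent of $\epsilon$ (Theorem 3).

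Section II gives the model and Section III the reduced model. Section IV contains the main results and Section V two examples. Supporting proofs are in the Appendix.

## II. Modeling and Equations of Motion

Consider $n$ quadrotors and a rigid load, with the notation of Table I.

| Symbol | Description |
|---|---|
| $x_L,\ R_L,\ m_L,\ J_L\succ0$ | Position, attitude, mass and inertia of the load |
| $y_j,\ m_j$ | Position and mass of quadrotor $j$ |
| $p_j=x_L+R_Lr_j$ | Attachment point of cable $j$ on the load |
| $l_j=\lVert y_j-p_j\rVert,\ q_j=(y_j-p_j)/l_j$ | Span and direction of cable $j$ |
| $L_j(t)>0$ | Rest length, a smooth function of time |
| $e_j=l_j-L_j$ | Elongation; the cable is *slack* if $e_j<0$ |

*Table I: Nomenclature.*

The configuration is $x=(x_L,R_L,y_1,\dots,y_n)\in Q=SE(3)\times\mathbb R^{3n}$, and $v=\dot x$. The kinetic energy $\frac12|v|^2$ defines a Riemannian metric on $Q$, with gradient $\nabla$ and covariant derivative $\nabla_t$. Write $[a]_+=\max(a,0)$. For fixed $k_j,c_j>0$, the tensions are

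$$
T_j=\frac1\epsilon\,\tau_j\Big(\frac{e_j}{\epsilon},\dot e_j\Big),\qquad
\tau_j(a,b)=\begin{cases}[k_ja+c_jb]_+,&a>0,\\ 0,&a\le0.\end{cases}\tag{1}
$$

Whenever a cable pulls, this is the law of [5]. The equation of motion is

$$
\nabla_tv=F(t,x,v)-\sum_jT_j\nabla e_j .\tag{2}
$$

Here $F$ collects gravity, thrusts and disturbances, and is assumed smooth and bounded. The quadrotor attitudes act on (2) only through the thrust vectors. We work on a finite horizon $[0,t_f]$, except in Section IV-C.

Solutions are understood almost everywhere. The function $\tau_j$ is discontinuous only on $\{a=0,\ b>0\}$. Since $\dot e_j=0$ almost everywhere on $\{e_j=0\}$, the law passes to $C^1$ limits. Solutions therefore exist by continuous approximation of $\tau_j$, and the energy bound in Appendix A makes them global.

Define the elastic energy and the dissipation rate by

$$
U=\sum_j\frac{k_j[e_j]_+^2}{2\epsilon^2},\qquad D=\sum_j\Big(T_j-\frac{k_j[e_j]_+}{\epsilon^2}\Big)\dot e_j .
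$$

Checking the cases in (1) gives

$$
D\ge\sum_{j:\,T_j>0}\frac{c_j\dot e_j^2}{\epsilon},\qquad
c_j\epsilon\,\frac{d}{dt}[e_j]_++k_j[e_j]_+\le\epsilon^2T_j .\tag{3}
$$

If $U$ and $\int T_j\,dt$ are bounded, then $[e_j]_+=O(\epsilon)$, and the second inequality gives $\int[e_j]_+\,dt=O(\epsilon^2)$. In that case

$$
\int U\,dt=O(\epsilon).\tag{4}
$$

Where $l_j>0$, differentiating twice yields $\ddot e_j=b_j(t,x,v)-\sum_kA_{jk}T_k$, with $b_j$ smooth and

$$
A_{jk}=\langle\nabla e_j,\nabla e_k\rangle=\frac{\delta_{jk}}{m_j}+\frac{q_j^Tq_k}{m_L}+(r_j\times R_L^Tq_j)^TJ_L^{-1}(r_k\times R_L^Tq_k).
$$

This matrix is positive definite. For a set $S$ of cables, let $A_S$ be the corresponding block and put $\lambda^S=A_S^{-1}b_S$. While only cables in $S$ pull,

$$
A_S^{-1}\ddot e_S=\lambda^S(t,x,v)-T_S .\tag{5}
$$

An *$S$-motion* is a solution of (2) with $e_S\equiv0$, $T_S=\lambda^S$ and all other tensions zero. No sign conditions are imposed. When $S$ contains every cable and the lengths are constant, this is the inextensible model of [2], [5].

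**Remark 1.** Let $\Pi_S$ be the orthogonal projection onto the complement of the vectors $\nabla e_j$, $j\in S$. While only cables in $S$ pull, no tension appears in the derivative of $\Pi_Sv$. Hence $\Pi_Sv$ is Lipschitz in time, uniformly in $\epsilon$, along bounded motions. The velocity $v$ is a smooth function of $(t,x,\Pi_Sv,\dot e_S)$.

**Definition 1.** A state is *admissible* if all $e_j\le0$, and $\dot e_j\le0$ whenever $e_j=0$. An *approximating family* for an admissible initial state consists of solutions $x^\epsilon$ of (1)–(2), $\epsilon\to0$, whose initial states converge to it and whose initial elastic energies tend to zero. We allow an additional force that tends to zero uniformly.

## III. Reduced Model

### A. Limits of elastic motions

**Definition 2.** A *dissipative motion* is a curve with all $e_j\le0$ whose velocity has locally bounded variation, and which satisfies (2) with $T_j\,dt$ replaced by measures $\mu_j\ge0$ carried by $\{e_j=0\}$. At each time, the atoms $P_j=\mu_j(\{t\})$ must satisfy

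$$
\sum_jP_j(\dot e_j^-+\dot e_j^+)\ge0 .\tag{6}
$$

Superscripts denote one-sided limits, and $v^-(0)$ is the initial velocity. Cable $i$ is *incoming* if $e_i=0$ and $\dot e_i^->0$. A *snap* is a time at which some cable is incoming.

Since $\dot e^+=\dot e^--AP$, condition (6) reads $2P\cdot\dot e^-\ge P^TAP$. Thus the velocity can jump only at a snap, and only if an incoming cable carries an impulse.

**Proposition 1.** Every sequence from an approximating family has a subsequence that converges uniformly to a dissipative motion. At every time that is not a snap, the velocities converge and $U\to0$.

The proof is in Appendix A. The proposition does not identify the limit, because (6) allows many outcomes for each snap.

### B. The boundary layer system

Let $J$ be the set of cables with $e_j=0$ at a snap. On the time scale $\epsilon$, the variable $a=e_J/\epsilon$ formally obeys

$$
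a''=-A\,\tau(a,a'),\qquad \tau(a,a')=\big(\tau_j(a_j,a_j')\big)_{j\in J},\tag{7}
$$

with $A=A_J$ frozen. Let $\mathbf 1_i$ denote the $i$-th coordinate vector.

**Lemma 1.** For every positive definite $A$, system (7) has unique global solutions. For the solution with $a(0)=0$ and $a'(0)=\mathbf 1_i$, the impulse

$$
\pi(A,i)=\int_0^\infty\tau(a,a')\,ds
$$

is finite, $[a]_+\to0$, and $a'\to\mathbf 1_i-A\pi\le0$. Moreover, some $j$ has both $\pi_j>0$ and $a_j'(\infty)<0$.

The proof is in Appendix C. Under a perfectly plastic law, every cable that transmits an impulse has zero elongation rate afterwards. The last assertion rules this out for all $k_j$ and $c_j$.

### C. The hybrid model

**Definition 3.** A snap is *simple* if exactly one cable $i$ is incoming and the set $S$ of the other cables with $e_j=0$ satisfies two conditions:

- $e_S\equiv0$ on a left neighborhood of the snap;
- every component of $\lambda^S(t,x,v^-)$ is positive.

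The set $S$ may be empty. With $J=S\cup\{i\}$, the *snap law* is

$$
v^+=v^--\dot e_i^-\sum_{j\in J}\pi_j(A_J,i)\,\nabla e_j .\tag{8}
$$

A *regular motion* is a dissipative motion all of whose snaps before the final time are simple and obey (8).

Regular motions are the solutions of our reduced model. They may have infinitely many snaps, and a simple snap may involve all $n$ cables.

**Definition 4.** The data $(F,L)$ are *tame* if, along every $S$-motion, any $e_j$ with $j\notin S$ that vanishes to infinite order at some time vanishes near that time. They are *strictly tame* if no such $e_j$ vanishes to infinite order.

Analytic data are tame. The next lemma adapts Ballard's local uniqueness theorem [13]. Appendix D proves the form that we need.

**Lemma 2.** Let the data be tame, and fix an admissible state at a time $t_0<t_f$. There are a set $S$ and an $S$-motion $x^*$ such that every dissipative motion with this position and right velocity at $t_0$ equals $x^*$ on a right neighborhood of $t_0$. Just after $t_0$, the tensions in $S$ are positive. If the data are strictly tame, all other cables are then slack.

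## IV. Convergence and Trajectory Tracking

### A. Theoretical analysis

Law (8) assumes that the loaded cables enter the boundary layer with $a_j=0$, so their gaps must be $o(\epsilon)$. Proposition 1 gives only $o(1)$. The next lemma supplies the missing precision, whatever happened earlier in the motion.

**Lemma 3.** For every $K\ge1$ there are $\eta,C>0$, independent of $\epsilon$, with the following property. Let $e$ solve

$$
A(t)^{-1}\ddot e=\lambda(t)-T+d(t),\qquad |d|\le\eta+K|\dot e|,
$$

on an interval starting at $t_0$, with $T$ given by (1). Suppose that $A$ is symmetric, that $A$ and $\lambda$ are $K$-Lipschitz, and that the eigenvalues of $A$ and the components of $\lambda$ lie in $[K^{-1},K]$. Define $h>0$ by

$$
h^2=\tfrac12\dot e^TA^{-1}\dot e+U-\lambda\cdot e+\epsilon^2\sum_j\lambda_j^2/k_j .
$$

If $\epsilon\le\eta^2$ and $h(t_0)\le\eta$, then $h\le Ch(t_0)$ throughout the interval. For $t\ge t_0+Ch(t_0)$,

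$$
h\le C\epsilon,\qquad |e|\le C\epsilon^2,\qquad|\dot e|\le C\epsilon .
$$

*Proof:* Completing squares shows that $h^2$ is comparable to $|\dot e|^2+|[-e]_+|+U+\epsilon^2$. In particular, $|e|\le Ch^2$. Differentiating gives

$$
\frac{d}{dt}h^2\le-D+C_1h^2+C_1\eta h,\tag{9}
$$

with $C_1$ independent of $\eta$ and $\epsilon$. We claim that, for a large fixed $N$ and all small $\eta$,

$$
\epsilon/\eta\le h(t)\le\eta\quad\Longrightarrow\quad h\big(t+Nh(t)\big)\le(1-\eta)h(t),\tag{10}
$$

whenever this window of time lies in the interval.

The claim implies the lemma. By (9), $h$ at most doubles within a window when $\eta$ is small. Successive windows have total length at most $Nh(t_0)/\eta$ and bring $h$ below $\epsilon/\eta$. If $h$ returns to $\epsilon/\eta$, we start a new window. Hence $h\le2\epsilon/\eta$ from then on.

Suppose that (10) fails along a sequence $\eta\to0$. With $h_0=h(t)$, replace $e$ by $h_0^{-2}e(t+h_0s)$, $s\in[0,N]$, and replace $\epsilon$ by $\epsilon/h_0$. This rescaling preserves (1). Along a subsequence, $A$ and $\lambda$ tend to constants, $d\to0$, and the new $\epsilon$ tends to zero. The rescaled $h$ starts at $1$ and ends above $1-\eta$. Therefore (9) gives

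$$
h\to1\ \text{uniformly},\qquad\int_0^ND\,ds\to0 .\tag{11}
$$

Integrating the equation bounds $\int T_j$, and the bound on $h$ bounds $\epsilon T_j$. By (3) and the Cauchy–Schwarz inequality,

$$
\int T_j|\dot e_j|\le\Big(\int\epsilon T_j^2\Big)^{1/2}\Big(\int_{T_j>0}\frac{\dot e_j^2}{\epsilon}\Big)^{1/2}\longrightarrow0 .\tag{12}
$$

We next show that the limit has no impacts. Use $\sigma=s+\sum_j\int_0^sT_j$ as the independent variable. Then $s$, $e$, $\nu=\dot e$ and the impulses $\int_0^sT_j$ are uniformly Lipschitz in $\sigma$. Pass to uniform limits, and let $\theta_0\ge0$ and $\theta_j\ge0$ be the derivatives of the limiting time and impulses. With $\theta=(\theta_j)$, we have almost everywhere

$$
\theta_0+\sum_j\theta_j=1,\qquad e'=\theta_0\nu,\qquad\nu'=A(\theta_0\lambda-\theta),\qquad e\le0,\qquad\theta_je_j=\theta_j\nu_j=0 .
$$

The last equality follows from (12). Since $\nu_j'=0$ almost everywhere on $\{\nu_j=0\}$, we get $\theta\cdot\nu'=0$, that is, $\theta^TA\theta=\theta_0\,\theta^TA\lambda$. Thus $|\theta|\le C\theta_0$, and $\theta_0$ is bounded below.

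In the variable $s$, the limit therefore has Lipschitz velocity. With $T=\theta/\theta_0$, it satisfies

$$
\ddot e=A(\lambda-T),\qquad T^TA(\lambda-T)=0,\qquad T_je_j=0 .
$$

Hence $\varphi=-\lambda\cdot e\ge0$ obeys $\ddot\varphi=-(\lambda-T)^TA(\lambda-T)$, so it is concave. Where $\varphi>0$, some $T_j$ vanishes, and then $\ddot\varphi\le-K^{-3}$.

The values $\varphi(0)$ and $\dot\varphi(0)$ are bounded independently of $N$. If $N$ was chosen large enough, $\varphi$ must vanish at an interior point of $[0,N]$. A nonnegative concave function with an interior zero vanishes identically. So $e$ and $\dot e$ tend to zero uniformly, and (11) forces $U\to1$ uniformly. This contradicts (4). $\square$

**Proposition 2.** Every limit in Proposition 1 obeys (8) at each of its simple snaps $t_*<t_f$.

*Proof:* Let $i,S,J$ be as in Definition 3. Cables outside $J$ are slack near $t_*$ for small $\epsilon$. Choose $t_1<t_*$ such that, on $[t_1,t_*)$, the limit is an $S$-motion without snaps, its tensions are bounded below, and all other cables are slack.

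Let $t_\epsilon$ be the first zero of $e_i^\epsilon$ after $t_1$. Uniform convergence gives $\liminf t_\epsilon\ge t_*$. By (6), $\mu_i$ has an atom at $t_*$, so $t_\epsilon\to t_*$.

*Before the snap.* On $[t_1,t_\epsilon]$, equation (5) holds. Let $\hat v^\epsilon$ be the velocity with the same projection $\Pi_S$ as $v^\epsilon$ and with $\dot e_S=0$. By Remark 1, the function $\lambda(t)=\lambda^S(t,x^\epsilon,\hat v^\epsilon)$ is uniformly Lipschitz, and it is bounded below for small $\epsilon$. The remaining force in (5) is $O(|\dot e_S|)+o(1)$. Proposition 1 gives $h(t_1)\to0$. Lemma 3 now yields

$$
e_S^\epsilon(t_\epsilon)=O(\epsilon^2),\qquad\dot e_S^\epsilon(t_\epsilon)=O(\epsilon).
$$

By Remark 1, $v^\epsilon(t_\epsilon)\to v^-(t_*)$.

*During the snap.* The functions $a^\epsilon(s)=e_J^\epsilon(t_\epsilon+\epsilon s)/\epsilon$ solve (7) with a matrix tending to $A_J$ and a forcing $O(\epsilon)$. Their initial data tend to $(0,\dot e_i^-\mathbf 1_i)$. By compactness and the uniqueness in Lemma 1, they converge in $C^1$ on bounded intervals to the corresponding solution $a$. Since (7) is positively homogeneous, $a$ is $\dot e_i^-$ times the solution in Lemma 1. During this stage, $\Pi_Jv^\epsilon$ changes by $O(\epsilon)$.

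*After the snap.* Let $v^\sharp$ be the right side of (8), and let $J_0=\{j\in J:a_j'(\infty)=0\}$. Given $\gamma>0$, choose $s_1$ large and put $t_2=t_\epsilon+\epsilon s_1$. For small $\epsilon$, the cables in $J\setminus J_0$ are slack at $t_2$, and $|v^\epsilon(t_2)-v^\sharp|+\sqrt{U(t_2)}\le\gamma$.

While those cables stay slack, (5) shows that

$$
E_0=\tfrac12\dot e_{J_0}^TA_{J_0}^{-1}\dot e_{J_0}+U
$$

satisfies $\dot E_0\le C\sqrt{E_0}$. Together with Remark 1, this gives

$$
|v^\epsilon(t)-v^\sharp|\le C(\gamma+t-t_2)+o(1).
$$

At $v^\sharp$, the cables in $J\setminus J_0$ have strictly negative elongation rates. For small $\gamma$, they therefore stay slack for a time independent of $\gamma$ and $\epsilon$. Letting $\epsilon\to0$, then $t\downarrow t_*$, and then $\gamma\to0$ gives $v^+=v^\sharp$. $\square$

**Theorem 1.** Let the data be tame, and let $x$ be a regular motion on $[0,t_f]$ from an admissible state. Then every approximating family converges uniformly to $x$. At every time that is not a snap, the velocities converge and $U\to0$. In particular, $x$ is the only regular motion from that state.

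*Proof:* Let $\bar x$ be any subsequential limit, and let $[0,t_*]$ be the largest interval on which $\bar x=x$. Suppose that $t_*<t_f$. Both motions have the same left velocity at $t_*$.

If $t_*$ is not a snap, neither velocity jumps. If it is a snap, it is simple for both motions, because simplicity depends only on the past. By Proposition 2, both then obey (8). In either case the right velocities agree, and Lemma 2 extends the equality beyond $t_*$. This is a contradiction. The remaining assertions follow from Proposition 1. $\square$

### B. Convergence for almost every disturbance

We now show that the hypotheses of Theorem 1 almost always hold.

Call a subset of a separable Fréchet space *negligible* if it is covered by countably many universally measurable sets, each of which meets every translate of some finite-dimensional subspace in a Lebesgue null set. Such sets are Haar null [16], the notion underlying prevalence [17], and their complements are dense. "Almost every" means outside a negligible set.

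We consider two settings.

**(a) Sampled-data control.** The rest lengths are given, for instance constant. Fix sampling times $0=t_0<\dots<t_M=t_f$. On $I_m=[t_m,t_{m+1}]$, the thrust vectors form an element of $C^\infty(I_m,\mathbb R^{3n})$ that depends continuously on the states sampled at $t_0,\dots,t_m$. A disturbance

$$
w\in\prod_mC^\infty(I_m,\mathbb R^{3n})
$$

is added to the thrusts. The only other applied force is gravity. This setting includes the full attitude dynamics of the quadrotors, when thrust magnitudes and moments are continuous functions of the samples and are held between sampling times.

**(b) Continuous-time feedback.** The force $F(t,x,v)$ is any smooth bounded one. The rest lengths are $L_j(t)+w_j(t)$, where $w\in C^\infty([0,t_f],\mathbb R^n)$ and $w(0)=\dot w(0)=0$. We consider only those $w$ that keep the lengths positive.

**Theorem 2.** In either setting, fix the physical parameters, the controller and an admissible initial state. For almost every $w$, there is a unique regular motion $x$ on $[0,t_f]$. Every approximating family of the closed-loop elastic system converges uniformly to $x$, and its velocities converge at every time that is not a snap.

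*Proof:* We first work on one interval, which is a sampling interval in (a) and $[0,t_f]$ in (b).

*Step 1: the data are almost always strictly tame.* Fix $S$, a cable $j\notin S$, and an integer $N>\dim TQ$. In (a), let $V$ consist of the vector polynomial disturbances of degree at most $N$ on quadrotor $j$. In (b), let $V$ consist of the variations of length $j$ whose second derivative is a polynomial of degree at most $N$.

Fix $w$ and add $p\in V$. Along the $S$-motion through $(t,x,v)$, the derivatives $e_j^{(2)},\dots,e_j^{(N+2)}$ at time $t$ are smooth functions of $(t,x,v,p)$ near $e_j=0$. In (a), $e_j^{(r+2)}$ equals $q_j\cdot p^{(r)}(t)/m_j$ plus terms involving only lower derivatives of $p$. In (b), it equals $-p^{(r+2)}(t)$ plus terms independent of $p$.

In both cases these $N+1$ functions form a submersion in $p$. Their common zero set has dimension less than $\dim V$, so its projection to $V$ is null. Taking the union over $S$ and $j$ proves the assertion.

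*Step 2: the first bad time.* Suppose that the data are strictly tame, and take any limit from Proposition 1. Call a snap *bad* if it is not simple or occurs at the right endpoint of the interval. By Lemma 2, every time is followed by an interval without snaps. So if bad snaps exist, there is a first one, $t_b$. By Proposition 2, the motion is regular before $t_b$.

Some cable $i$ is incoming at $t_b$. It is therefore slack on $[\bar t,t_b)$ for some rational $\bar t$ in the interior of the interval. Let $B_{i,\bar t}$ be the set of $w$ with strictly tame data for which a regular motion ends in this way. There are countably many such sets.

*Step 3: each $B_{i,\bar t}$ is countable along parallel lines.* Choose a smooth function $\phi$ that vanishes for $t\le\bar t$ and is positive afterwards. In (a), let $\psi$ be the force $\phi\,\xi$ on quadrotor $i$, with $\xi$ a fixed unit vector. In (b), let $\psi$ be the variation $\phi$ of length $i$. Fix $w\in B_{i,\bar t}$, and consider the real numbers $s$ with $w+s\psi\in B_{i,\bar t}$.

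By uniqueness, the corresponding motions agree up to $\bar t$ and have the same right velocity there. From that time on, delete cable $i$, and in (a) delete quadrotor $i$ as well. The remaining system is strictly tame and does not depend on $s$. Let $z$ be its regular motion on the maximal interval $[\bar t,t')$.

Call a time *calm* if $z$ is an $S$-motion near it, with positive tensions in $S$ and all other cables slack. By Lemma 2, every time in $[\bar t,t')$ is followed by an open interval of calm times. The intervals that follow distinct non-calm times are disjoint. Hence the set $Z$ consisting of $t'$ and the non-calm times is countable.

For each $s$ under consideration, the remaining system follows $z$ on $[\bar t,t_b(s))$. If $t_b(s)$ were calm, the snap of cable $i$ would be simple and would precede the endpoint. So $t_b(s)\in Z$.

Now fix $t\in Z$ with $t>\bar t$. The equality $t_b(s)=t$ requires $e_i(t)=0$. In (a), this reads

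$$
\lVert y_i^0(t)+s\Phi(t)\xi-p_i(t)\rVert=L_i(t).
$$

Here $y_i^0$ is the free flight of quadrotor $i$ for $s=0$, the function $\Phi>0$ is the double integral of $\phi/m_i$, and $p_i$ is taken along $z$. This equation has at most two solutions $s$. In (b), the condition reads $s\phi(t)=l_i(t)-L_i(t)-w_i(t)$, with $l_i$ taken along $z$, and it has one solution. Thus only countably many $s$ occur.

*Step 4: conclusion.* Outside the sets of Steps 1 and 3, the data are strictly tame and there is a regular motion with no snap at the right endpoint. Theorem 1 gives the assertion in (b).

In (a), we use induction on the sampling interval. The sampled states up to $t_m$ converge, the limit state at $t_m$ is admissible, and $U(t_m)\to0$. The thrusts on $I_m$ therefore converge uniformly, and the elastic solutions form an approximating family on $I_m$. Apply Steps 1–3 with perturbations in the $m$-th factor of the disturbance space. These perturbations change neither the earlier motion nor the commanded thrust on $I_m$.

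It remains to check measurability. One-sided velocities are limits of difference quotients, so they are Borel functions of $(x,t)\in C([0,t_f],Q)\times[0,t_f]$. Bounded variation and the measure equation can be tested on countably many partitions and test functions. Strict tameness is a $G_\delta$ condition, the first condition in Definition 3 can be tested at rational times, and $\pi$ is a pointwise limit of continuous functions of $A$.

A motion has countably many jump times, so quantifying over them preserves Borel sets, by the Lusin–Novikov theorem [18, Theorem 18.10]. Each exceptional set above, including the conditions on earlier sampling intervals, is thus a projection of a Borel set of triples $(w,x,t)$. Such a projection is universally measurable [18, Theorem 21.10]. $\square$

**Remark 2.** In Theorem 1 and Theorem 2(b), the geometry of the team is used only for the positivity of $A$ and for the vector fields $X,Y$ of Appendix A. On a compact configuration manifold, such fields can be built by a partition of unity whenever the active constraints have independent gradients. Both results therefore hold for any such mechanical system with frictionless contacts governed by (1), with $w$ restricted to preserve this independence.

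### C. Tracking in the presence of slack and unstructured disturbances

Let the lengths be constant, and regard the thrust vectors as the inputs. Let $F$ be the closed-loop force of a smooth feedback on $[0,\infty)$. Write $\rho(t)$ for the distance in $TQ$ between the elastic state and a reference state $(\tilde x,\tilde v)(t)$.

**Theorem 3.** Suppose that:

- $\tilde x$ is a uniformly locally exponentially stable motion of the inextensible closed loop with all cables taut;
- its velocity is bounded and its tensions have a positive lower bound;
- $F$ and its first two derivatives are bounded in a tube of fixed radius around $(\tilde x,\tilde v)$.

Then there are $\delta_*,C,\alpha>0$, independent of $\epsilon$, with the following property. Add any bounded measurable force $w$ to (2), and put $\delta=\sqrt{\rho(0)+U(0)}+\epsilon$. If $\delta+\lVert w\rVert_\infty\le\delta_*$, then

$$
\rho(t)\le C\delta\exp(-\alpha t)+C\big(\epsilon+\lVert w\rVert_\infty\big),\qquad t\ge0 .
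$$

Moreover, $|e_j|\le C\epsilon^2$ and $|\dot e_j|\le C\epsilon$ for $t\ge C\delta$.

*Proof:* Let $S$ contain all cables. While the state stays in a small tube around the reference, Lemma 3 applies with $\lambda(t)=\lambda^S(t,x,\Pi_Sv)$ and $d=O(|\dot e|+|w|)$. Since $h(0)\le C\delta$, it gives the last assertion. For any fixed $\alpha$, it also gives

$$
|e|+|\dot e|\le C\delta\exp(-\alpha t)+C\epsilon .\tag{13}
$$

Use the coordinates $(z,e)$, where $z=(x_L,R_L,q_1,\dots,q_n)$, and let $p_z$ be the momentum conjugate to $z$. No tension appears in the equations for $(z,p_z)$. These equations are smooth in $(z,p_z,e,\dot e)$, and at $e=\dot e=w=0$ they are the inextensible closed loop. They therefore form a perturbation of size $O(|e|+|\dot e|+|w|)$ of an exponentially stable system.

The converse Lyapunov theorem and the comparison estimate for perturbed systems [19, Theorem 4.14 and Lemma 9.4], together with (13), give the bound on $\rho$ for some $\alpha>0$. For small $\delta_*$, this bound keeps the state strictly inside the tube. Hence it holds for all time. $\square$

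No genericity is needed in Theorem 3. The bounds $e=O(\epsilon^2)$ and $\dot e=O(\epsilon)$, which [3]–[5] require of the initial state, are reached here after a short bouncing transient.

## V. Examples

**One cable.** For $J=\{i\}$, put $\zeta=\frac12c_i\sqrt{A_{ii}/k_i}$. If $\zeta<1$, solving (7) until the tension vanishes gives $\dot e_i^+=-\kappa\dot e_i^-$, where

$$
\kappa=\exp\Big(-\frac{2\zeta\arccos\zeta}{\sqrt{1-\zeta^2}}\Big).
$$

This is the known restitution coefficient of a spring–damper whose force cannot change sign [20].

Let one quadrotor move vertically above the center of the load, with constant thrust $u>0$. While the cable is slack, $\ddot e=u/m_1$. After a snap at rate $\nu$, further snaps occur at rates $\kappa\nu,\kappa^2\nu,\dots$, and they accumulate after the time $2m_1\kappa\nu/(u(1-\kappa))$. Accumulations thus occur in the simplest recovery from slack.

**An exceptional set is necessary.** Attach two identical cables at the center of the load, with $m_1=m_2=m_L$ and no thrust. Choose the initial state so that both cables snap at the same time, at the same rate $\nu$, and with an acute angle between them. Then $A_{11}=A_{22}$ and $\beta=(1+\kappa)A_{12}/A_{11}\in(0,1)$.

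An arbitrarily small change of the initial state makes cable 1 snap first. Both snaps are then simple. As the change tends to zero, the outgoing elongation rates tend to

$$
-\nu\big(\kappa+\beta(1-\beta),\ \kappa(1-\beta)\big).
$$

The opposite order exchanges these two unequal components. By Theorem 1 and a diagonal argument, the original state has two approximating families with different limits. So "almost every" cannot be replaced by "every" in Theorem 2.

## VI. Conclusions

For massless spring–damper cables in the scaling of [5], the reduction to inextensible cables extends through slack phases, multiple impacts and their accumulations. On a finite horizon, it holds for almost every disturbance under sampled-data control, and for almost every variation of the rest lengths under smooth bounded feedback. The cable parameters survive in the limit through the snap law (8), which is never plastic. Near a reference with uniformly positive tensions, controllers designed for taut inextensible cables tolerate an amount of slack that does not shrink as the cables stiffen.

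The exceptional set in Theorem 2 depends on the controller and the initial state, and we obtain no rate of convergence through impacts. For continuous-time feedback with fixed lengths and tame data, we prove convergence up to the first snap that is not simple. Whether such snaps are exceptional in that setting remains open.

## Appendix

### A. Proof of Proposition 1

Extend the data and the solutions slightly beyond $t_f$, so that $t_f$ is an interior time. Let $Y$ be the vector field that fixes the load and gives quadrotor $j$ the velocity $\dot L_jq_j$, cut off smoothly near $l_j=0$. Then $\dot e_j=\langle\nabla e_j,v-Y\rangle$ wherever $e_j\ge0$. The energy $E=\frac12|v-Y|^2+U$ satisfies

$$
\dot E=\langle F-\nabla_tY,\,v-Y\rangle-D\le C(1+E),
$$

where $F$ includes the additional force of Definition 1. Thus $x$, $v$ and $U$ are uniformly bounded, and $e_j\le C\epsilon$.

Let $X$ fix the load and give quadrotor $j$ the velocity $y_j-p_j$. Then

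$$
\frac{d}{dt}\langle X,v\rangle=O(1)-\sum_jT_jl_j .
$$

Since $l_j\ge L_j$ where $T_j>0$, the integrals $\int T_j$ are bounded. So the velocities have uniformly bounded variation.

By Helly's theorem, along a subsequence the positions converge uniformly, the velocities pointwise, and $T_j\,dt$ weakly to measures $\mu_j\ge0$. The limit satisfies (2) and $e_j\le0$, and $\mu_j$ vanishes where $e_j<0$.

By (4), we may assume that $U\to0$ almost everywhere, and this also holds at $t=0$. Up to a uniformly Lipschitz function, $E$ is nonincreasing. Hence the limit satisfies $|v^+-Y|\le|v^--Y|$, which is (6).

At a time that is not a snap, no $\mu_j$ has an atom, so the velocities converge to $v^-=v^+$. By monotonicity, $E$ converges to $\frac12|v-Y|^2$ there. Therefore $U\to0$ at that time. $\square$

### B. One-sided expansions

We use the following fact twice. Suppose that a $C^1$ curve $z$ solves $\dot z=f(t,z)$, where $f$ is continuous and equals one of finitely many smooth vector fields at each point. Then $z$ has an asymptotic power series at $0^+$. So does any continuous function that equals, at each $t$, one of finitely many smooth functions of $(t,z(t))$.

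Indeed, suppose that $z$ has an expansion with error $o(t^m)$. Then so does each smooth candidate. Distinct polynomials of degree at most $m$ differ by at least $ct^m$ for small $t>0$, so a continuous selection follows only one of them. Thus $\dot z$ has an expansion to order $m$, and $z$ to order $m+1$. The claim follows by induction.

We call a function *flat* if its series is zero.

### C. Proof of Lemma 1

*Local existence.* Given initial data, replace $\tau_j$ by $0$ if $a_j(0)<0$, and by $[k_ja_j+c_ja_j']_+$ otherwise. Appendix B applies to the solution of this Lipschitz system. Let $S$ be the set of cables whose force is not flat.

Let $a^*$ solve the linear system with forces $k_ja_j+c_ja_j'$ for $j\in S$ and zero otherwise. By Gronwall's inequality, the two solutions differ by a flat function. Since $a^*$ is analytic, for small $s>0$ the quantity $k_ja_j^*+c_j{a_j^*}'$ is positive if $j\in S$, and nonpositive if $j\notin S$ and $a_j(0)\ge0$. When $a_j(0)=0$, the functions $a_j^*$ and ${a_j^*}'$ have the same sign just after $0$. Hence $a^*$ solves (7) for small $s>0$.

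*Uniqueness.* Let $a$ be any solution with the same data, and put $\omega(s)=\sup_{[0,s]}|a'-{a^*}'|$. Then $|a-a^*|\le s\omega$. We claim that the two values of $\tau_j$ differ by at most $C\omega$.

This is clear if $a_j$ and $a_j^*$ are both positive or both nonpositive. For small $s$, the other two cases require $a_j(0)=0$.

- If $a_j\le0<a_j^*$, analyticity gives $\tau_j(a_j^*,{a_j^*}')\le Ca_j^*/s\le C\omega$.
- If $a_j^*\le0<a_j$, then ${a_j^*}'\le0$, so $\tau_j(a_j,a_j')\le k_js\omega+c_j\omega$.

Thus $\omega\le C\int_0^s\omega$, and $\omega=0$. The argument can be restarted at any time, and linear growth gives global existence.

*Behavior at infinity.* The energy $\frac12a'^TA^{-1}a'+\frac12\sum_jk_j[a_j]_+^2$ is nonincreasing. So $\int_0^s\tau=A^{-1}(a'(0)-a'(s))$ is bounded. It is also nondecreasing in each component, hence $\pi$ and $a'(\infty)$ exist. Since $[a]_+$ is bounded, $a'(\infty)\le0$. The inequality $c_j[a_j]_+'+k_j[a_j]_+\le\tau_j$, with $\tau_j$ integrable, gives $[a]_+\to0$.

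Finally, let $J'=\{j:\pi_j>0\}$, which contains $i$. Suppose that $a_{J'}'(\infty)=0$. Then

$$
a_{J'}(s)=A_{J'}\,g(s),\qquad g(s)=\int_0^s\Big(\int_r^\infty\tau_{J'}\Big)\,dr .
$$

The components of $g$ are positive and nondecreasing for $s>0$. But $g^TA_{J'}g=g\cdot a_{J'}\le|g|\,|[a]_+|$ forces $g\to0$, a contradiction. $\square$

### D. Proof of Lemma 2

Take $t_0=0$, and let $S_0$ be the set of cables with $e_j=\dot e_j=0$. All other cables are slack just after $0$.

*Construction of $x^*$.* Near the given state, let $\lambda$ minimize $\frac12\lambda^TA_{S_0}\lambda-b_{S_0}\cdot\lambda$ over $\lambda\ge0$. The minimizer is continuous in the state. At each point it equals some $\lambda^{S'}$, $S'\subset S_0$, extended by zeros.

Solve (2) with these tensions. The optimality conditions give $\ddot e_j\le0$ and $\lambda_j\ddot e_j=0$ for $j\in S_0$. Appendix B applies. Let $S$ be the set of cables for which $\lambda_j$ is not flat. This solution satisfies the equation of $S$-motions up to a flat term, so it has the same series as the $S$-motion $x^*$ from the given state.

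From now on, $\lambda_j$ denotes the tension along $x^*$. For $j\in S$, it equals $t^{d_j}$ times a positive smooth function, with $d_j\ge0$ an integer. For $j\in S_0\setminus S$, the elongation $e_j^*$ either has a negative leading coefficient or is flat. In the flat case it vanishes by tameness, and strict tameness excludes this case. In all cases, $\dot e_j^*\le0$ for small $t$ and $j\in S_0$.

*Comparison.* Let $x$ be a dissipative motion from the same state. Choose time-dependent coordinates that include $e_j$, $j\in S_0$. With $v$ now the coordinate velocity, the equation becomes

$$
M(t,x)\,dv=f(t,x,v)\,dt-\sum_j\mathbf 1_j\,d\mu_j ,
$$

where $M\succ0$ and $f$ are smooth. Put

$$
W=\tfrac12(v-v^*)^TM(t,x)(v-v^*)+|x-x^*|^2,\qquad\bar\nu_j=\tfrac12(\dot e_j^++\dot e_j^-).
$$

Subtracting the equation for $x^*$ gives

$$
dW\le CW\,dt-\sum_j(\bar\nu_j-\dot e_j^*)(d\mu_j-\lambda_j\,dt).
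$$

The measure $\sum_j\bar\nu_j\,d\mu_j$ is nonnegative. At atoms this is (6), and at continuity points in $\{e_j=0\}$ we have $\dot e_j=0$. Also $\dot e_j^*\,d\mu_j\le0$ and $\lambda_j\dot e_j^*=0$. Therefore

$$
dW\le CW\,dt+\sum_{j\in S}\lambda_j\,de_j .
$$

Set $H_j=-\lambda_je_j\ge0$ for $j\in S$, and set $H_0=W$ and $d_0=0$. Then $H_j=O(t^{d_j+1})$ for every $j\in S\cup\{0\}$. For small $t$, we have $\dot\lambda_j\le(d_j+\frac12)\lambda_j/t$ and $C\le1/(2t)$. Integration by parts gives

$$
H(t):=\sum_jH_j(t)\le\sum_j\Big(d_j+\frac12\Big)\int_0^t\frac{H_j(s)}{s}\,ds .
$$

Suppose that $H=O(t^m)$ for an integer $m\ge1$, as is the case for $m=1$. Put $G(t)=\int_0^tH(s)\,ds/s$. The terms with $d_j\ge m$ are $O(t^{m+1})$, so

$$
t\dot G\le\big(m-\tfrac12\big)G+O(t^{m+1}).
$$

Since $t^{1/2-m}G\to0$ as $t\to0$, integration gives $G=O(t^{m+1})$, and hence $H=O(t^{m+1})$. Once $m$ exceeds every $d_j$, the remainder is absent and the same integration gives $G=0$. Thus $W=0$ near $0$. $\square$
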